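# A MINISUM LOCATION PROBLEM WITH UNIFORM DEMAND AND NO PERIODIC OPTIMAL SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract** Demand is spread uniformly over $\mathbb R^d$, and facilities of a given density are placed so as to minimize the mean $r$th power of the distance to the nearest one. For every $d\ge4$ and $r>0$, we construct a smooth norm, close to the maximum norm, under which the minimum is attained by a quasi-periodic layout and by no periodic layout. We also show that for $d\ge5$ and every $n$ there is an $A$-distance under which no layout with at most $n$ facilities per period is optimal. For weighted $A$-distances this holds for $d\ge4$.

## 1. Introduction

When many facilities serve evenly spread users, one asks what pattern they should form. Under the minisum criterion this is the problem of optimal market areas, known in information theory as optimal quantization.

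The answer depends on the distance. Widmayer, Wu and Wong [18] introduced the $A$-distance, which permits travel in finitely many orientations. Ward and Wendell [17] studied its weighted form, the block norm. Kon and Kushimoto [11] determined all optimal locations of one facility under a planar $A$-distance, viewed as a model of road travel. We take up the same criterion for many facilities and in higher dimensions.

For the Euclidean plane, the hexagonal layout is optimal [6]. Gersho [7] conjectured that in every dimension the optimal cells are asymptotically congruent to one tile. Choksi and Lu [4] relate this to the crystallization conjecture, which predicts periodic optima. In Euclidean 3-space, the body-centered cubic lattice is the best lattice [3,12] and is locally optimal [2]. For general norms the asymptotic optimal value exists [8,10]. It is explicit when the unit ball tiles by translations, and then a lattice is optimal, since such a ball also tiles by a lattice [13].

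On the other hand, nonperiodic optima occur in the Frenkel–Kontorova model [1] and in lattice gases built from tile sets [15], and a nonconvex set can tile by translations only nonperiodically [9]. These examples use an external potential, several species, or a nonconvex shape.

In this article, we show that identical facilities, uniform demand and a smooth norm suffice. We know of no earlier norm for which all periodic layouts were shown to be suboptimal. The Euclidean conjecture is not affected. Our proof uses stress forms of frameworks [5], a division into regular sites and defects as in [16], and a discrete version of Moser's method for minimal foliations [14].

In section 2, we construct the norm. In section 3, we formulate the problem and prove the theorems. Section 4 gives a numerical example, and section 5 concludes.

## 2. The Metric

**Definition 1 (The $A$-Distance)** Let $A=\{a_1,\dots,a_m\}$ span $\mathbb R^d$. The *weighted $A$-distance* is
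$$d_A(x,y)=\min\Big\{\sum|\lambda_j| : x-y=\sum\lambda_ja_j\Big\}.$$
It is an *$A$-distance* if all $a_j$ are Euclidean unit vectors. Its unit ball is $\operatorname{conv}(\pm A)$.

Fix $d\ge4$ and put $U=[-\frac12,\frac12]^d$. Unspecified distances refer to the maximum norm. Let $1_i$ be the $i$th unit vector of $\mathbb Z^d$, and put
$$b(v)_j=v_j-\sum_{i>j}2^{j-i}v_i,\qquad \mathcal E=\{0,1\}^d\setminus\{0\}.$$
The cubes $b(v)+U$, $v\in\mathbb Z^d$, form the *reference tiling*. The *type* of $\nu\in\pm\mathcal E$ is the last index $i$ with $\nu_i\ne0$.

Solving from the last coordinate to the first shows that the other cubes touching $U$ are those with $v\in\pm\mathcal E$. If $\nu$ has type $i$, then $|b(\nu)_i|=1$ and $0<|b(\nu)_j|<1$ for $j<i$.

A *$j$-layer* consists of the cubes with given $v_{j+1},\dots,v_d$. Thus:

(T) If touching cubes lie in different $j$-layers, the $j$th coordinates of their centers differ by a noninteger.

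Sliding each $j$-layer slightly in direction $j$, for all $j$, gives another tiling, which we call a *slid tiling*. The 1-layers are columns. We shall make their offsets follow an irrational wave.

Put $\alpha=\pi(3-\sqrt5)$. Since $\alpha/2\pi$ is a quadratic irrational,
$$|e^{\mathrm in\alpha}-1|\ge c/|n|\qquad(n\in\mathbb Z\setminus\{0\}).\tag{2.1}$$
Choose $\beta=(0,\alpha,-\pi/5,2\pi/5,\beta_5,\dots,\beta_d)$ so that $\beta\cdot\nu\notin\pi\mathbb Z$ for all $\nu\in\mathcal E$ with $\nu_1=0$. Let $\mathcal E'$ be the set of those $\nu$ having type at least 3.

Identify $\{v_1=0\}$ with $\mathbb Z^{d-1}$. For a real function $\omega$ on this lattice, a *local polynomial* is a polynomial in finitely many differences of values of $\omega$. A *divergence*, written div, is an expression $\sum_i(T_iJ_i-J_i)$, where the $J_i$ are local and $T_i$ is the shift by $1_i$. We call the $J_i$ *fluxes*.

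**Lemma 1** *Let $\delta>0$. There are polynomials $p_\nu$ $(\nu\in\mathcal E')$, a box $\mathcal B$ about the origin, and a divergence of local polynomials such that*
$$\sum_{\nu\in\mathcal E'}p_\nu(\omega(\nu)-\omega(0))+\mathrm{div}\ \ge\ c\min_{\theta,z}\sum_{v\in\mathcal B}\big(\omega(v)-z-\delta\cos(\theta+\beta\cdot v)\big)^2\tag{2.2}$$
*whenever adjacent values of $\omega$ differ by at most 1. The left side vanishes when the right side does. There are also numbers $c_\nu$ such that $\sum_{\mathcal E'}c_\nu(1-\cos k\cdot\nu)$ has value $0$ and gradient $1_2$ at $k=\beta$.*

**Proof** Let $\mathcal K$ be the space of functions $z+\operatorname{Re}(Z_0e^{\mathrm i\beta\cdot v})$. Fix a local linear form $Z$ that equals $Z_0$ on $\mathcal K$. We first force $\omega$ into $\mathcal K$, and then force $|Z|=\delta$.

(i) Consider four lattice points whose differences lie in $\pm\mathcal E$. These sets are the tetrahedra of the standard triangulation of $\mathbb Z^{d-1}$. Their images under $v\mapsto e^{\mathrm i\beta\cdot v}$ are distinct points of a circle. They therefore have an affine dependence $(\lambda_v)$, unique up to scale, with no zero coefficient. The form
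$$\Big(\sum\lambda_v\omega(v)\Big)^2=-\sum_{\{v,v'\}}\lambda_v\lambda_{v'}(\omega(v)-\omega(v'))^2$$
vanishes on $\mathcal K$.

In the tetrahedron $\{0,1_2,1_2+1_i,1_2+1_3+1_4\}$, the first two points are separated on the circle for $i=3$ and adjacent for $i=4$. Hence the edge $1_2$ receives coefficients of both signs. Give all translation classes of tetrahedra positive weights for which its total coefficient is zero. Up to a divergence, the weighted sum $P_0$ then uses only edges in $\mathcal E'$.

The tetrahedra in a box are connected through common triangles, and the values on a triangle determine an element of $\mathcal K$. Averaging each class over its translates in the box therefore shows that $P_0+\mathrm{div}$ is comparable to the squared distance from $\omega$ to $\mathcal K$ on that box.

(ii) Let $\mathcal N$ be the space of complex local linear forms vanishing on $\mathcal K$. As Laurent polynomials in $T=(T_2,\dots,T_d)$, they form the ideal of the three points $1,e^{\pm\mathrm i\beta}$. Write $\approx$ for equality modulo divergences and multiples of products of two forms in $\mathcal N$.

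Every local linear form is a combination of $Z$, $\bar Z$ and an element of $\mathcal N$. Let $m=a-b$. Shifting by $T_2$ shows that $Z^a\bar Z^b$ is equivalent to terms linear in $\mathcal N$ when $m\ne0$. Also
$$Z^a\bar Z^b(e^{\mathrm im\beta_i}T_i-1)n\approx0\qquad(n\in\mathcal N).$$
So in $Z^a\bar Z^bn$, the form $n$ matters only modulo $\mathfrak m_m\mathcal N$, where $\mathfrak m_m$ is the maximal ideal of $e^{-\mathrm im\beta}$. For $m=3$ this quotient has dimension one. For $m=1$ it is spanned by $n_i=(e^{\mathrm i\beta_i}T_i-1)\bar Z$, $2\le i\le d$.

Since $2\operatorname{Re}(Zn_i)\approx T_i|Z|^2-|Z|^2\approx0$, real quadratic forms are spanned modulo $\approx$ by the $d$ forms $|Z|^2$ and $\operatorname{Im}(Zn_i)$. Assign to a quadratic form the value and the gradient, at $k=\beta$, of its mean on $\cos(\theta+k\cdot v)$. This respects $\approx$. The form $(\omega(\nu)-\omega(0))^2$ is sent to a nonzero multiple of $(\tan(\beta\cdot\nu/2),\nu)$.

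These vectors, for $\nu\in\mathcal E'$, span $\mathbb R^d$. Indeed, $\mathcal E'$ spans $\mathbb R^{d-1}$, and the tangent is not additive on $1_3,1_4,1_3+1_4$. This gives the $c_\nu$. It also shows that every real quadratic form is equivalent to a combination of these squares.

(iii) Choose $P_4=\sum_{i=3,4}h_i(\omega(1_i)-\omega(0))^4$ with
$$\sum h_i|e^{\mathrm i\beta_i}-1|^4=1,\qquad \sum h_i|e^{\mathrm i\beta_i}-1|^4(1+2\cos\beta_i)=0.\tag{2.3}$$
By (ii),
$$P_4\approx c_0|Z|^4+|Z|^2\operatorname{Re}(Zn)+\operatorname{Re}(c_3Z^3n_*),$$
where $n,n_*\in\mathcal N$ and $n_*$ has value 1 at $e^{-3\mathrm i\beta}$.

Insert $\omega=\operatorname{Re}(e^{\mathrm i\theta'}+ze^{3\mathrm i\theta'})$, where $\theta'=\theta+\beta\cdot v$, and average over $\theta$. The constant term in $z$ gives $c_0=3/8$. The linear term on the left is a multiple of the second sum in (2.3), so $c_3=0$.

By (ii), choose a combination of squares $P_2\approx-2c_0|Z|^2-\operatorname{Re}(Zn)$. Then
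$$P_4+\delta^2P_2+c_0\delta^4\approx c_0(|Z|^2-\delta^2)^2+(|Z|^2-\delta^2)\operatorname{Re}(Zn).$$
Let $\mathcal B$ contain all points used so far. On the bounded set in question, a large multiple of $P_0$ absorbs the last term and the products of forms in $\mathcal N$. This proves (2.2). □

**The construction of the norm.** Fix a small $\sigma>0$ depending only on $d$, and put $\delta=\sigma/10$. Large constants $H,H'$ will be fixed in section 3. After them we choose a small $\mu$, a large $L$, and a small $\varepsilon$, in this order. A last parameter $t$ ranges over $|t|\le\mu^{1/4}$.

Constants $c,C$ are independent of $\mu,\varepsilon,t$, while $O_\mu$ allows dependence on $\mu$. The symbol $o(1)$ refers to $\mu\to0$, with $\varepsilon$ sufficiently small for each $\mu$.

Let $\nu\in\mathcal E$ have type $i$, with $\nu_1=\dots=\nu_j=0$ and $1\le j\le i-2$. Put $p_{1\nu}=p_\nu$, and $p_{j\nu}(s)=s^2$ for $j\ge2$. Choose a smooth 1-periodic $P_{j\nu}$ such that

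- $P_{j\nu}=p_{j\nu}/2$ for $|s|\le\sigma/2$;
- $P_{j\nu}\ge p_{j\nu}/2$ for $|s|\le1/4$;
- $P_{j\nu}\ge H'$ for $\sigma\le|s|\le1/2$.

For $j=1$, add $tc_\nu/2$ times a fixed smooth periodic function equal to $s^2$ on $|s|\le1/4$.

Identify the upper $i$-facet of $U$ with $U'=[-\frac12,\frac12]^{d-1}$, and write $y=x_{i-1}$. The signs of $b(\nu)_{j+1},\dots,b(\nu)_{i-1}$ specify a corner in these coordinates. Let $\rho_{j\nu}(x_{j+1},\dots,x_{i-1})\ge0$ have integral one over the unit cube. We take it to be the indicator of the specified half of the $y$-interval, times a smooth function of the other variables. This function is positive at the corner and supported within $2^{-d}$ of it. Put
$$\varphi_{ij}(x)=\sum_\nu\rho_{j\nu}\,P_{j\nu}\big(x_j-\tfrac12-b(\nu)_j\big),\qquad f_{ij}=-\tfrac14\partial_j\varphi_{ij}.$$

Choose smooth even functions $A_j(y)$ with disjoint compact supports in $0<|y|<\frac14$. We require that they be orthogonal to $1,y,y^2$ on $[0,\frac12]$, and that $\int_0^{1/2}A_j^2=\frac12$. Put $k_1=k_2=0$, and for $i\ge3$ put
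$$k_i=y^2-\tfrac1{12}+C_1\mu^2\sum_{j\le i-2}x_j^2+\tilde k_i,\qquad 
\tilde k_i=\sum_{j\le i-2}\big(\mu x_jA_j(y)+\mu^2f_{ij}(x)A_j(\tfrac12-|y|)\big).$$
These functions are smooth. Their Hessians have $yy$-entry $2+O(\mu)$, mixed entries $O(\mu)$, and remaining nonzero block $\mu^2(2C_1I+O(1))$. So they are convex on $[-1,1]^{d-1}$ if $C_1$ is large and $\mu$ is small.

**Definition 2 (The Norm $\gamma$)** Let $x^{(i)}$ be $x$ without its $i$th coordinate. The norm $\gamma$ has the unit ball
$$K=\Big\{x\in[-1,1]^d:\ \sum_{i,\pm}\exp\Big(\frac{\pm x_i-1/2}{\varepsilon}+k_i(\pm x^{(i)})\Big)\le1\Big\}.$$

This is a smooth symmetric convex body within $O(\varepsilon)$ of $U$.

A *partition* of $U'$ is a tiling by boxes $R=U'\cap(U'+s)$ of positive volume. Each box contains a corner, so there are at most $2^{d-1}$. Almost every line in direction $j$ is *cut* once, at $x_j\equiv s_j+\frac12\pmod 1$. An undivided line counts as cut at its end.

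Give each box a real number $g$, its *gap*, and put
$$\Phi_i=\sum_R\int_R\big(g+k_i(x)+k_i(s-x)\big)^2dx.$$
For $i\ge3$, put $\tau=|s_{i-1}|-\frac12$. Let $\Omega_i$ be the sum over $j\le i-2$ of the integral, over all lines in direction $j$, of $\varphi_{ij}$ at the cut.

**Lemma 2** *For $i\ge3$ there is a number $E_i$, independent of the partition and the gaps, such that*
$$\Phi_i\ge E_i+c\sum_R|R|(g^2+\tau^2)+\mu^3\Omega_i-C\mu^4.\tag{2.4}$$
*Put $\kappa=\mu^{3/2}$. For a slid tiling with $g=\kappa\hat g$ and $\tau=\kappa\hat\tau$, where $\hat g,\hat\tau$ are bounded,*
$$\frac{\Phi_i-E_i}{\mu^3}=\sum_R|R|\Big(\big(\hat g+\tfrac{\hat\tau}3\big)^2+\tfrac{\hat\tau^2}{18}\Big)+\sum_{j,\nu}P_{j\nu}\big(s_j-b(\nu)_j\big)+O(\mu^{1/2})\tag{2.5}$$
*in every $C^m$. In the second sum, $s$ belongs to the neighbor $\nu$.*

**Proof** Suppose $|\tau|$ is below a small fixed bound. Then $\tilde k_i$ is orthogonal on $R$ to every function quadratic in $y$. In $\tilde k_i(x)\tilde k_i(s-x)$, only products of a $\mu$-term and a $\mu^2$-term with the same $j$ survive. The contribution of $R$ is therefore
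$$\frac{|R|(\frac12-\tau)^4}{45}+\int_R\Big(g+\frac\tau3+\frac{2\tau^2}3+O(\mu^2)\Big)^2+2\int_R\tilde k_i^2+4\mu^3\sum_j(1+O(\tau))\int_R(s_j-x_j)f_{ij}.$$
Here $f_{ij}$ is taken from the half specified by the sign of $s_{i-1}$, and the $O$-terms are smooth. Using the actual $f_{ij}$ instead changes the result by $O(\mu^3|\tau||R|)$. For larger $|\tau|$ the formula holds with error $O(\mu)(1+|g|)|R|$.

Now sum over $R$. The two lengths on a $y$-line are $\frac12\pm\tau$, so the first terms add up to
$$\tfrac1{720}+\sum_R|R|\big(\tfrac{\tau^2}{18}+\tfrac{\tau^4}9\big).$$
The integrals of $\tilde k_i^2$ and $x_jf_{ij}$ add up to constants. On a line in direction $j$, the number $s_j$ jumps by one at the cut. Hence $4\int s_jf_{ij}\,dx_j$ is the value of $\varphi_{ij}$ at the cut minus its value at the end.

Collect the constants in $E_i$. This gives (2.5). The positive terms in $g$ and $\tau$ absorb the errors up to $O(\mu^4)$, which gives (2.4). □

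## 3. The Minisum Location Problem

Fix $r>0$. A *layout* is a locally finite set $X\subset\mathbb R^d$ of *sites*, within bounded distance of every point, for which the density and the following mean over large cubes exist. The problem is to minimize the scale invariant quantity
$$F(X)=(\text{density of }X)^{r/d}\cdot\operatorname*{mean}_{x\in\mathbb R^d}\ \min_{p\in X}\gamma(x-p)^r.\tag{3.1}$$
A layout is *periodic with $n$ sites per period* if it is a union of $n$ cosets of a lattice of rank $d$.

Repeating a large cube shows that the infimum $F^*$ equals the infimum over periodic layouts. It is the quantization coefficient of [8].

**Theorem 1** *For every $d\ge4$ and $r>0$, the parameters of $\gamma$ can be chosen, with $K$ arbitrarily close to $U$, so that the following hold.*

1. *An optimal layout is $X^*=\{\Gamma v+f(q\cdot v):v\in\mathbb Z^d\}$, where $\Gamma$ is linear, $f$ is continuous and $2\pi$-periodic, and $q_2=\alpha$.*
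2. *For some $c_\gamma>0$, every periodic layout $X$ with $n$ sites per period satisfies $F(X)\ge F^*+c_\gamma n^{-4}$.*

We prepare five lemmas. Let $V(p)$ be the set served by $p$, and put
$$D(p)=\int_{V(p)\triangle(p+K)}|\gamma(x-p)^r-1|\,dx=\int_{V(p)}(\gamma(x-p)^r-1)\,dx+\int_K(1-\gamma^r).$$
Minimizing over dilations gives, with a constant $c_{d,r}>0$,
$$\min_{\lambda>0}\ \operatorname*{mean}_{p\in\lambda X}D(p)=\int_K(1-\gamma^r)-c_{d,r}F(X)^{-d/r}.\tag{3.2}$$
So we may minimize the mean of $D$ with no constraint on the density. Put
$$E=2\sum_{i\ge3}E_i,\qquad W(p)=\mu^{-3}\Big(\frac{4D(p)}{r\varepsilon^2}-E\Big),\qquad a=\varepsilon\kappa.$$

Call $p$ *bad* if $D(p)>L\varepsilon^2$. Given $B$, call $p$ *regular* if for each $\nu\in\pm\mathcal E$, of type $i$ say, there is a site $p+b(\nu)+u(\nu)$ with
$$|u(\nu)|\le5\sigma,\qquad |u_i(\nu)|\le Ba,\qquad |u_{i-1}(\nu)|\le B\kappa\ \text{ if }i\ge3,$$
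and every further site is at distance at least $1+2^{-d}$ from $p$.

**Lemma 3** *There is $C_0$ such that, for every $H$, suitable $H'$ and $B$ have the following properties for small $\mu$, any $L$, and small $\varepsilon$.*

(a) *If no bad site is within distance 20 of $p$, then $W(p)\ge-C_0$.*

(b) *If no bad site is within distance 30 of $p$, and $W\le H$ at all sites within distance 2 of $p$, then $p$ is regular.*

**Proof** Fix $\mu$ and $L$, and let $\varepsilon\to0$. If $p$ is not bad, the volume of $V(p)\triangle(p+U)$ tends to zero. In particular, sites that are not bad are at least $1/2$ apart.

Under the assumption of (a), put $p=0$. Along a subsequence, $t$ converges and the nearby cubes converge to a tiling of a neighborhood of $U$. This tiling partitions each facet. Lower facets are read after the map $x\mapsto-x$.

Take a neighbor across the upper $i$-facet, with $i$th coordinate $1+\varepsilon g$ and other coordinates tending to $s$. Near a compact subset of the interior of its box, only the two sites compete, and
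$$\gamma(x)=2x_i+2\varepsilon k_i(x^{(i)})+o(\varepsilon).$$
Their bisector therefore lies at the level
$$\gamma-1=\varepsilon\big(g+k_i(x^{(i)})+k_i(s-x^{(i)})\big)+o(\varepsilon).$$
Integration in $x_i$ shows that the gaps stay bounded. With their limits along a subsequence,
$$\liminf\frac{4D(0)}{r\varepsilon^2}\ge\sum_{\text{facets}}\Phi_i.\tag{3.3}$$
Each $\Omega_i$ has a lower bound independent of $H'$. So (2.4) gives (a).

For (b), consider a partition of a $d$-facet with $\Phi_d\le E_d+\mu^3(H+C_0)$. We claim that its shifts are within $2\sigma$ of the reference shifts, if $H'$ is large and $\mu$ is small.

Otherwise take a limit of counterexamples with $H'\to\infty$ and $\mu\to0$ fast enough. By (2.4), every limit box has $\tau=0$. The weights $\rho_{j\nu}$ are positive near the corners, so the limit box at each corner has its other cuts within $\sigma$ of the reference cuts. This gives $2^{d-1}$ distinct boxes. The approximating partitions can have no others, which is a contradiction.

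Apply the claim to both $d$-facets of $p$ and of its upper neighbors. We obtain sites within $4\sigma$ of all $b(\nu)$, $\nu\in\pm\mathcal E$. As $\sigma$ is small, a further cube within $2^{-d}$ of $U$ would overlap one of these cubes or $U$. So these are exactly the neighbors in the limit tiling. Their boxes have volumes bounded below, and (2.4), together with $\Phi_i=\sum|R|g^2$ for $i\le2$, provides $B$. □

Among regular sites, the neighbor labels give local coordinates $v\in\mathbb Z^d$ and positions $b(v)+u(v)$. Write $\Delta_i=T_i-1$, and define the *strains*
$$e_{ji}=\frac{\Delta_iu_j}{a_{ji}},\qquad 
a_{ji}=\begin{cases}a,&i\le j,\\ \kappa,&i=j+1\ge3,\\ 1,&\text{otherwise.}\end{cases}$$

Join 0 to each $v$ by moving in the directions $d,d-1,\dots,1$, in that order. The strains on this tree are independent coordinates. Since $a_{ji}$ is nondecreasing in $i$, all strains in a fixed window are linear in them with bounded coefficients.

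Dropping the tree increments of scale $a$ leaves a slid tiling. We give it the gaps of the actual sites.

**Lemma 4** *At regular sites, as functions of the tree strains,*
$$\frac{4D(p)}{r\varepsilon^2}=\sum_{\text{facets}}\Phi_i+O_\mu(\varepsilon^{2/3})\qquad\text{in every }C^m.$$

**Proof** The calculation leading to (3.3) has error $O_\mu(\varepsilon)$ outside strips of width $O_\mu(\varepsilon\log\frac1\varepsilon)$ along the boundaries of the boxes. So the $C^0$ error is $O_\mu(\varepsilon\log\frac1\varepsilon)$. By interpolation, it suffices to bound every derivative of $D(p)$ by $O_\mu(\varepsilon^2)$.

By (T), the $j$-facets of different $j$-layers are disjoint. Using fixed bump functions, choose a diffeomorphism, affine in the strains, whose $j$th component follows the sliding of each $j$-layer near its $j$-facets. After this change of variables, the integrand of $D(p)$ is supported within $O_\mu(\varepsilon)$ of $\partial U$.

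Use a partition of unity with $O_\mu(\varepsilon^{1-d})$ pieces, each in coordinates $x_0+\varepsilon X$. On one piece, let $S$ be the set of sites $p'$ that can compete with $p$, including $p$. Put
$$\xi_{p'}=(\gamma(x-p')-1)/\varepsilon.$$
These functions are bounded. If $x_0$ is near a $j$-facet of $p'$, then $(x-p')_j$ depends on the strains only through terms of order $\varepsilon$. Otherwise the $j$th exponentials in Definition 2 are exponentially small, with all derivatives. The implicit function theorem thus bounds all derivatives of $\xi_{p'}$ in $X$ and in the strains.

We claim that the gradients $\nabla_X\xi_{p'}$, $p'\in S$, are uniformly affinely independent. The reference cubes of $S$ touch pairwise. Split $S$ into two classes by the last lattice coordinate $j$ in which its members differ, and continue within each class. At such a split, the $j$th components of the gradients are bounded away from zero and have opposite signs in the two classes. By (T), they tend to zero for all other members of $S$.

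Consider a linear dependence among limits of these gradients. By induction on the splits, its coefficients within each class are all positive, all negative, or all zero. If they sum to zero, they all vanish. Compactness proves the claim.

On sufficiently small pieces, and locally in the strains, we can therefore complete the functions $\xi_{p'}-\xi_p$ to a coordinate system. In these coordinates $V(p)$ is a fixed set. For $p+K$, use $\xi_p$ as a coordinate. Each piece then contributes $O_\mu(\varepsilon^{d+1})$ to every derivative. □

Add to $W$ the divergence of Lemma 1, with $\omega=u_1$ on the slice $v_1=0$. Add also the divergence that moves each term $p_\nu/2$ from the edge $(-\nu,0)$ to $(0,\nu)$. Call the result $\widetilde W$. These fluxes are bounded independently of $H$.

Lemmas 1, 2 and 4 give
$$\widetilde W=W^0+\frac t2\sum_{\nu\in\mathcal E',\,\pm}c_\nu\big(u_1(\pm\nu)-u_1(0)\big)^2+O(\mu^{1/2})\tag{3.4}$$
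in every $C^m$. The function $W^0$ is uniformly smooth, and its zeros are the *ideal patterns*
$$u_1(v)=\delta\cos(\theta+\beta\cdot v),\qquad u_2=\dots=u_d=0,$$
up to translation. Moreover, $W^0$ is at least a constant times the sum of

- the right side of (2.2);
- the squares of the scaled gaps $\hat g$ at the site;
- the squares $e_{ji}(0)^2$, $2\le j<i$.

Each $e_{ji}$ with $i\le j$ is a scaled gap or a difference of two. So a sum of nearby translates of $W^0$ controls the squared deviation of all strains from an ideal pattern.

Fix a large radius and a small $\eta>0$, both independent of $\mu$. Call a site *good* if all sites within that radius are regular, are not bad, and satisfy $W\le H$ and $W^0\le\eta$. For a periodic layout, let $\mathcal G$ be the set of good sites in one period, and let $n_0$ be the number of the others.

**Lemma 5** *For suitable $H$ and $L$, every periodic layout satisfies*
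$$\sum_pW(p)\ge\sum_{p\in\mathcal G}\widetilde W(p)+cn_0.$$

**Proof** Call a site a *defect* if it is bad or has $W>H$. Let $\mathcal I$ consist of the sites with no defect within a fixed large distance. By Lemma 3, $\widetilde W$ is defined on $\mathcal I$.

Only boundedly many sites that are not bad lie near any one defect. Those within distance 20 of a bad site have $W\ge-E/\mu^3$, and the bad site pays for them if $L$ is large. The others have $W\ge-C_0$. The divergence summed over $\mathcal I$ is at most a constant per defect, and this constant is independent of $H$.

For large $H$, therefore, $\sum W$ exceeds $\sum_{\mathcal I}\widetilde W$ by at least the number of defects. On $\mathcal I$ we have $\widetilde W\ge W^0-o(1)$. Every site that is not good is near a defect or near a site of $\mathcal I$ with $W^0>\eta$. The result follows. □

The error in (3.4) could still lock the wave to a long period. We now show that a suitable $t$ prevents this exactly.

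**The phase.** Near good sites, $\Theta=\arg Z$ is defined. Put
$$\psi^0=\Theta,\qquad \psi^1=u_1-\delta\cos\psi^0,\qquad \psi^j=u_j\quad(j\ge2),\qquad a_{0i}=a_{1i}.$$
From now on, $e$ denotes the strains
$$e_{0i}=(\Delta_i\psi^0-\beta_i)/a_{0i},\qquad e_{ji}=\Delta_i\psi^j/a_{ji}\quad(j\ge1).$$

We free $\psi^0$ from the condition $\psi^0=\Theta$ by adding
$$(\psi^0-\Theta)^2+a^{-2}\big(\Delta_1(\psi^0-\Theta)\big)^2$$
to both $\widetilde W$ and $W^0$. This changes nothing for the fields of an actual layout.

Both functions are now uniformly smooth in $\psi^0(0)$ and finitely many small strains. The function $W^0$ is nonnegative and vanishes at $e=0$. By the bounds after (3.4), there is a fixed $R_0$ such that
$$\sum_{|v|\le R_0}W^0(v)\ge c|e(0)|^2.\tag{3.5}$$

In $\sum\Phi_i$, the old strain $e_{11}$ occurs only in the squared gaps of the 1-facets. The other old strains depend on $e_{01}$ only with a factor $a$. So Lemma 4 also gives
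$$\frac{\partial\widetilde W}{\partial e_{01}(v)},\ \frac{\partial\widetilde W}{\partial e_{11}(v)}=O_\mu(\varepsilon^{2/3})\quad\text{in every }C^m,\text{ where all }e_{01},e_{11}\text{ vanish.}\tag{3.6}$$

Let $\zeta=(\Psi,M)$ consist of $2\pi$-periodic functions $\Psi^0,\dots,\Psi^d$ and numbers $M_{ji}$. We write $\|\cdot\|_s$ for Sobolev norms, including the numerical components. Let $\ell$ be a fixed large integer, and assume that $\|\zeta\|_\ell$ is small.

Put $q_i=\beta_i+a_{0i}M_{0i}$, and introduce new fields $\chi$ by
$$\psi^0=\chi^0+\Psi^0(\chi^0),\qquad 
\psi^j=\chi^j+a_{j2}\Psi^j(\chi^0)+\sum_ia_{ji}M_{ji}v_i\quad(j\ge1).\tag{3.7}$$
Their strains $w$ are defined like $e$, with $q$ in place of $\beta$. For all $j\ge0$,
$$e_{ji}=w_{ji}+M_{ji}+\frac{a_{j2}}{a_{ji}}\Delta_i\Psi^j(\chi^0).$$
The ratio exceeds 1 only when $i=1$ and $j\le1$. In that case $\Delta_1\chi^0=a(M_{01}+w_{01})$, so the substitution is uniformly smooth.

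Let $\mathcal A(\zeta)$ be the mean of $\widetilde W$ over $\theta=\chi^0(0)$ at $w=0$. From here on, fluxes may be any local functions of $\chi^0$ and $w$.

**Lemma 6** *If $M_{02}=0$, then*
$$\widetilde W=\mathcal A(\zeta)+G_0(\chi^0)+\sum_{j\ge1}G_j(\chi^0)w_{j2}+\sum_{j,i}G_{ji}w_{ji}+Q(\chi^0,w)+\mathrm{div}.\tag{3.8}$$
*Here the functions $G_j$ have mean zero, and the $G_{ji}$ are constants. The function $Q$ and its first derivatives vanish at $w=0$, and $Q-W^0=O(\mu^{1/4}+\|\zeta\|_\ell)$ in $C^3$.*

**Proof** Write $\equiv$ for equality up to divergences and terms of second order in $w$. Expand $\widetilde W$ in $w$, and shift each linear term to the origin. Since $\chi^0(v)=\chi^0(0)+q\cdot v+O(w)$, the linear part is $\equiv\sum S_{ji}(\chi^0)w_{ji}$. The $S_{ji}$ are small because $W^0$ has no linear part.

Let $G_{ji}$ be the mean of $S_{ji}$. For $i\ne2$, use (2.1) and Fourier series to solve
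$$Y_{ji}(\theta-\alpha)-Y_{ji}(\theta)=S_{ji}(\theta)-G_{ji}$$
with mean zero. We have $a_{ji}\Delta_2w_{ji}=a_{j2}\Delta_iw_{j2}$. Two summations by parts give
$$(S_{ji}-G_{ji})w_{ji}\equiv Y_{ji}(\chi^0)\Delta_2w_{ji}\equiv\frac{a_{j2}}{a_{ji}}\big(Y_{ji}(\chi^0-q_i)-Y_{ji}(\chi^0)\big)w_{j2}.$$
For $i=1$, the ratio is again offset by $q_1=O(a)$ and $\Delta_1\chi^0=O(a)$.

Finally, write the part of mean zero in the coefficient of $w_{02}$ as $Y'(\theta+\alpha)$. Then
$$Y'(\chi^0+\alpha)w_{02}\equiv Y(\chi^0)-Y(\chi^0+\alpha),$$
and this goes into $G_0$. All second order remainders introduced in these steps have small coefficients. □

All fluxes in this proof are small, except possibly the following one in direction 1:
$$J^\sharp=\frac1a\sum_{j=0,1}Y_{j1}\big(\chi^0(-1_1)\big)\,w_{j2}(0).\tag{3.9}$$

**Lemma 7** *There are $t$ and $\zeta$, with $|t|\le\mu^{1/4}$, $M_{02}=0$ and $\|\zeta\|_\ell=O(\mu^{2/5})$, such that all $G_j$ and $G_{ji}$ vanish. Moreover, $Y_{01}$ and $Y_{11}$ are $O_\mu(\varepsilon^{2/3})$ in $C^1$.*

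**Proof** (i) *The linearized equation.* Fix $t$. Let $\mathcal R(\zeta)$ be the $L^2$ gradient of $\mathcal A$ in all variables except $M_{02}$.

By (3.4) and the last assertion of Lemma 1, the term containing $t$ has zero first variation at $\zeta=0$, except in $M_{02}$. Thus
$$\mathcal R(0)=O(\mu^{1/2}),\qquad \frac{\partial\mathcal A}{\partial M_{02}}(0)=\delta^2t+O(\mu^{1/2}).\tag{3.10}$$

For an increment $h=(\phi,N)$, put $\theta'=\theta+\sum_i(q_i+a_{0i}N_{0i})v_i$. Insert in (3.7) the fields
$$\chi^0=\theta'+\phi^0(\theta'),\qquad \chi^j=a_{j2}\phi^j(\theta')+\sum_ia_{ji}N_{ji}v_i\quad(j\ge1).$$
This amounts to replacing $\zeta$ by $(\phi+\Psi\circ(\mathrm{id}+\phi^0),M+N)$. To first order, the change of $\zeta$ is $\Lambda h=(\phi+\Psi'\phi^0,N)$, and the strains are
$$(\mathcal Lh)_{ji}=N_{ji}+\frac{a_{j2}}{a_{ji}}\big(\phi^j(\theta+q_i)-\phi^j(\theta)\big).$$
We include in $\mathcal Lh$ its translates over the window.

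Average (3.8) over $\theta$, so that the divergence disappears. One differentiation in $h$ gives
$$D\mathcal A[\Lambda h]=\operatorname{mean}\Big(G_0'\phi^0+\sum_{j\ge1}G_j\big(\phi^j(\theta+\alpha)-\phi^j(\theta)\big)\Big)+\sum G_{ji}N_{ji}.\tag{3.11}$$
So $G_{02}=\partial\mathcal A/\partial M_{02}$. By (2.1), all the other $G$'s are controlled by $\mathcal R$, with a fixed loss of derivatives.

Now take $N_{02}=0$. A second differentiation gives
$$D^2\mathcal A[\Lambda h,\Lambda\tilde h]=\operatorname{mean}Q_{ww}(\theta,0)[\mathcal Lh,\mathcal L\tilde h]+O\big(\|\mathcal R\|_\ell\|h\|_\ell\|\tilde h\|_0\big).$$
Indeed, every remaining term contains $\mathcal R$ or one of the $G$'s it controls. Derivatives of $\tilde h$ are removed by integration by parts.

Take the quadratic part of (3.5), average it over $\theta$, and use Lemma 6. This gives
$$\operatorname{mean}Q_{ww}[\mathcal Lh,\mathcal Lh]\ge c\|\mathcal Lh\|_0^2.$$
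For $\phi$ of mean zero, (2.1) gives $\|h\|_{s-1}\le C\|\mathcal Lh\|_s$. Also, (3.11) vanishes on constant $\phi$. By the Lax–Milgram lemma, there is a unique $h$ with $\phi$ of mean zero such that
$$\operatorname{mean}Q_{ww}[\mathcal Lh,\mathcal L\tilde h]=-\langle\mathcal R,\Lambda\tilde h\rangle\quad\text{for all }\tilde h.$$

The operator $\mathcal L$ commutes with $\partial_\theta$. Test with $\partial_\theta^{2s}h$, first among trigonometric polynomials, and apply the usual product and interpolation inequalities. For $\ell$ large enough, we obtain
$$\|h\|_s\le C_s\big(\|\mathcal R\|_{s+\ell}+\|\zeta\|_{s+\ell}\|\mathcal R\|_\ell\big),\qquad 
\|\mathcal R+D\mathcal R[\Lambda h]\|_0\le C\|\mathcal R\|_\ell\|h\|_\ell.$$
The first bound holds for $\Lambda h$ as well.

The map $\mathcal R$ is built from shifts, difference quotients and uniformly smooth functions. Hence $\|\mathcal R(\zeta)\|_s\le C_s(1+\|\zeta\|_{s+\ell})$, and its first two derivatives are bounded from $\|\cdot\|_\ell$ to $\|\cdot\|_0$.

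(ii) *The iteration.* Let $\Pi_N$ be Fourier truncation at frequency $N$. Choose $N_0$ with $N_0^{-10\ell}=C\mu^{1/2}$, and put
$$N_{k+1}=N_k^{3/2},\qquad \zeta_0=0,\qquad \zeta_{k+1}=\zeta_k+\Pi_{N_k}\Lambda h_k,$$
where $h_k$ is given by (i) at $\zeta_k$. We show by induction that
$$\|\mathcal R(\zeta_k)\|_0\le N_k^{-10\ell},\qquad 1+\|\zeta_k\|_{30\ell}\le N_k^{5\ell}.$$

Interpolation gives $\|\mathcal R(\zeta_k)\|_{2\ell}\le CN_k^{-17\ell/2}$ and $\|\zeta_k\|_{2\ell}\le CN_k^{\ell/2}$. Thus $h_k$ and $\Lambda h_k$ are $O(N_k^{-8\ell})$ in $\|\cdot\|_\ell$. Also $\|\Lambda h_k\|_{28\ell}\le CN_k^{5\ell}$. It follows that
$$\|\zeta_{k+1}\|_{30\ell}\le CN_k^{7\ell},\qquad \|\mathcal R(\zeta_{k+1})\|_0\le CN_k^{-16\ell}+CN_k^{-22\ell}.$$
This closes the induction for small $\mu$.

The iterates stay within $O(N_0^{-8\ell})=O(\mu^{2/5})$ of zero in $\|\cdot\|_\ell$. They converge, uniformly in $t$, to a zero of $\mathcal R$. Each iterate is continuous in $t$, by the uniqueness and the bounds in (i). So the limit is continuous in $t$.

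By (3.10), $G_{02}=\delta^2t+O(\mu^{2/5})$. This changes sign on $|t|\le\mu^{1/4}$. Choose a zero.

(iii) *The last assertion.* Fix all variables except $M_{01}$ and $M_{11}$. By (3.5), $\mathcal A$ is uniformly convex in these two near the origin. By (3.6), its gradient at their origin is $O_\mu(\varepsilon^{2/3})$. Hence $M_{01},M_{11}=O_\mu(\varepsilon^{2/3})$ at the critical point.

The same bound then holds for $e_{01}$ and $e_{11}$ at $w=0$, with their first few derivatives in $\theta$. The other strains depend on $w_{01},w_{11}$ only with a factor $a$. So (3.6) gives this bound for $S_{01},S_{11}$, and (2.1) gives it for $Y_{01},Y_{11}$. □

**Proof of Theorem 1** Take $t$ and $\zeta$ from Lemma 7. Then $\mathcal A=\mathcal A(\zeta)=o(1)$, and
$$\widetilde W=\mathcal A+Q+\mathrm{div}.$$

The fields $\chi^0=q\cdot v$ and $\chi^j=0$ $(j\ge1)$ define, through (3.7), a layout $X^*$ of the stated form. All its sites are regular, and $w=0$. The phases are equidistributed, and the two squares added to $\widetilde W$ are nonnegative. Hence the mean of $W$ over $X^*$ is at most $\mathcal A$.

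Now let $X$ have $n$ sites per period. Sum the identity over $\mathcal G$. The small fluxes contribute $o(1)n_0$. Since $Q=W^0(\chi^0,w)+o(1)|w|^2$, inequality (3.5) gives
$$\sum_{\mathcal G}Q\ge c\sum_{\mathcal G'}|w(p)|^2-o(1)n_0.$$
Here $\mathcal G'$ consists of the sites whose neighborhoods of a fixed large radius lie in $\mathcal G$.

It remains to treat (3.9). Put $\rho=\|Y_{01}\|_{C^1}+\|Y_{11}\|_{C^1}$, so that $\rho/\sqrt a=o(1)$. Let $|w|$ be taken over a fixed window. For $j=0,1$ we have $\Delta_1w_{j2}=a\Delta_2w_{j1}$, and therefore
$$|J^\sharp|\le C\rho|w|/a,\qquad |\Delta_1J^\sharp|\le C\rho|w|.$$

Consider a maximal run of good sites in direction 1, and let $\Sigma$ be the sum of $|w|^2$ along it. A closed run contributes zero. We claim that any other run contributes at most $C\rho\sqrt{\Sigma/a}$ in absolute value.

If its length is at most $2/a$, this follows from the second bound and the Cauchy–Schwarz inequality. Otherwise choose, within $1/a$ steps of each end, a site with $|w|^2\le Ca\Sigma$. Use the first bound at these two sites and the second on the two end pieces. This proves the claim.

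Such a run therefore contributes at most $o(1)(1+\Sigma)$, and there are at most $n_0$ of them. Together with Lemma 5, we obtain
$$\sum_p(W(p)-\mathcal A)\ge cn_0+c\sum_{\mathcal G'}|w(p)|^2.\tag{3.12}$$

If $n_0>0$, the right side is at least $c$. If $n_0=0$, follow direction 2 until the walk returns to an equivalent site, after $k\le n$ steps. The phase $\chi^0$ is determined by the local pattern, so
$$k\alpha+\sum w_{02}\in2\pi\mathbb Z.$$
By (2.1) and the Cauchy–Schwarz inequality, $\sum w_{02}^2\ge ck^{-3}$.

In both cases the mean of $W$ is at least $\mathcal A+cn^{-4}$. This applies to every dilation of $X$, so (3.2) gives $F(X)\ge F(X^*)+c_\gamma n^{-4}$. Since $F^*$ is the infimum over periodic layouts, $F(X^*)=F^*$. □

We now return to finitely many orientations.

**Theorem 2** *Let $r>0$.*

1. *For $d\ge4$ and every large $m$, there is a weighted $A$-distance with at most $m$ vectors under which any optimal periodic layout has at least $cm^{1/(2d-2)}$ sites per period. Here $c>0$ depends only on $d$ and $r$.*
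2. *In every dimension at least 5 and for every $n$, there is an $A$-distance under which no periodic layout with at most $n$ sites per period is optimal.*

**Proof** 1. The boundary of $K$ is smooth. A symmetric net of at most $2m$ points on it therefore gives $A$ with
$$\gamma\le d_A(\cdot,0)\le(1+Cm^{-2/(d-1)})\gamma,$$
where $C$ now depends on $\gamma$. A layout optimal under $d_A$ then has $F\le F^*+Cm^{-2/(d-1)}$ under $\gamma$. Apply Theorem 1.

2. Take $t=0$, and consider the norm on $\mathbb R^{d+1}$ with unit ball $K\times[-\frac12,\frac12]$. We claim that, for some $\mu$ and $\varepsilon$, the infimum over layouts with at most $n$ sites per period exceeds the optimal value.

Suppose not. Compare with the product of an ideal pattern and $\mathbb Z$. By (3.2) and (3.4), there are layouts with at most $n$ sites per period and mean $W\le o(1)$. Since $D\ge0$, every site has $D=O(n\varepsilon^2)$.

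The proof of (3.3) applies to the cylinder. Let $\varepsilon\to0$ and then $\mu\to0$. A subsequence converges to a periodic cube tiling of $\mathbb R^{d+1}$. Almost every horizontal slice of it is a cube tiling of $\mathbb R^d$.

Apply (2.4) to the facets in the slices. In the limit, all $\tau$ vanish, and the mean of $\sum\Omega_i$ over cubes and slices is at most zero. The corner argument of Lemma 3 and the counting of Lemma 5 apply to these tilings, with $\sum\Omega_i$ in place of $W$. They show that almost every slice has no defects and that (2.2) vanishes throughout it.

Such a slice is an ideal pattern. It has infinitely many different vectors between neighboring centers, because $\alpha/2\pi$ is irrational. A periodic tiling has only finitely many. This proves the claim.

The strict inequality persists for nearby norms. For small $\lambda>0$, the points $(x,\pm\frac12\sqrt{1-\lambda\|x\|_2^2})$, $x\in\partial K$, lie on an ellipsoid. The convex hull of a finite symmetric set of them approximates the cylinder. A linear map takes the ellipsoid to the unit sphere and preserves optimality and periods. This gives the required $A$. □

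## 4. Numerical Example

We illustrate Lemma 1 for $d=4$. The reference tiling has the basis
$$(1,0,0,0),\quad(-\tfrac12,1,0,0),\quad(-\tfrac14,-\tfrac12,1,0),\quad(-\tfrac18,-\tfrac14,-\tfrac12,1),$$
and each cube has 30 neighbors. We have $\beta/2\pi\approx(0,\,0.382,\,-0.1,\,0.2)$.

Write $\omega_{v_2v_3v_4}$ for the offset of a column. The two tetrahedra in part (i) of the proof give, after rounding, the relations
$$\omega_{000}+8.10\,\omega_{100}-5.12\,\omega_{110}-3.97\,\omega_{111}=0,$$
$$\omega_{000}-5.32\,\omega_{100}-5.12\,\omega_{101}+9.44\,\omega_{111}=0.$$
The edge $1_2$ receives the coefficients $-8.10$ and $5.32$, which can cancel. Equations (2.3) give $h_3\approx-11.09$ and $h_4\approx1.37$.

In a lattice layout, $\omega$ is affine. It then either violates some tetrahedral relation or is constant. In the latter case it pays $\frac38\delta^4$ in (2.2). The irrational wave pays nothing.

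## 5. Conclusion

We constructed, in each dimension $d\ge4$ and for each $r>0$, a smooth norm under which uniform demand has a quasi-periodic optimal layout and no periodic one (Theorem 1). Under $A$-distances in dimension at least 5, and weighted ones in dimension at least 4, no bound on the number of sites per period suffices (Theorem 2).

Two questions remain open here. First, Lemma 7 needs smoothness, so we have not shown that a single finite set $A$ excludes all periodic optima. Second, Lemma 1 needs columns indexed by at least three integers, so the construction does not reach dimension 3.
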